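\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\def\w{\mathbf w}
\def\bv{\mathbf v}
\def\bu{\mathbf u}
\def\bc{\mathbf c}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\C{\mathbf C}
\def\I{\mathbf I}
\def\M{\mathbf M}
\def\T{\mathbf T}
\def\bSigma{\mathbf \Sigma}

\title{Learning Curves for Stochastic Gradient Descent from a Sign Flip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected test loss of minibatch stochastic gradient descent (SGD) on Gaussian features is known exactly. Bordelon and Pehlevan showed that after $t$ steps it equals $\bm\lambda^\top \A^t \bv^2$, for an explicit matrix $\A$ built from the feature spectrum. The usual derivation evolves the full second moment matrix of the weight error, evaluates a tensor of Gaussian fourth moments, and then discards everything off the diagonal. We give a two-paragraph proof that needs neither the matrix recursion nor the tensor. A sign flip shows that the entries in each row of the random update matrix are orthogonal, so their mean squares add, and these mean squares are the entries of $\A$. We also determine exactly which other feature distributions admit this argument.
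\end{abstract}

\section{Introduction}

Least squares regression on Gaussian features is one of the few settings in which the effect of data structure on SGD can be computed without approximation. The main theorem of \citet[Theorem 1]{bp} gives the expected test loss for every covariance, learnable target, learning rate, batch size and number of steps. Their results on optimal batch sizes and their predictions for real datasets start from this formula.

The formula involves only $N$ numbers at each time, namely the mean squared errors along the $N$ eigenvectors of the feature covariance. Its derivation follows an $N\times N$ matrix, and shows only at the end that the off-diagonal entries were not needed.

In this paper, we work with the $N$ numbers from the start. One step of SGD multiplies the error vector by a random matrix $\M$, so each new error coordinate is a sum of $N$ terms. These terms are orthogonal, and the learning curve follows from the Pythagorean theorem.

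\subsection{Our Contributions}
The formula is known, and our contribution is its proof.
\begin{itemize}
\item We prove the Gaussian learning curve with no added hypothesis in Section \ref{sec:gauss}. The proof uses one sign flip and the variance of a product of two scalars. Appendix \ref{app:infinite} checks that the sums converge when there are infinitely many features.
\item We compare with the solution for arbitrary features in Section \ref{sec:general}. The orthogonality that we use turns out to be necessary as well as sufficient for the squared errors to obey a closed linear recursion.
\item We treat independent label noise in Section \ref{sec:noise}, where it adds one more orthogonal term.
\end{itemize}

\section{Related Work}

Exact second moment analyses of SGD on Gaussian data first appeared in adaptive filtering, where the algorithm is called LMS. The recursion for batch size one goes back to \citet{hs} and \citet{fw}, and \citet{feuer} studied block updates. It is standard in that literature to pass to the covariance eigenbasis, evaluate the fourth moment matrix there, and use Kronecker products for non-Gaussian data \citep{sayed}. \citet{rupp} splits the error covariance into a modal part and a complement that does not affect performance, for a class of inputs beyond the Gaussian. In machine learning, \citet{werfel} solved the isotropic case.

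The closest proofs are those of \citet[Appendix B]{bp} and of the simplified analysis of \citet[Section 2 and Appendices A and B]{meterez}. Both have four stages. They expand the recursion for $\C_t=\avg{(\w_t-\w^*)(\w_t-\w^*)^\top}$. They split a double sum over the batch into equal and distinct samples. They use the four-index formula of \citet{isserlis} to obtain
\begin{equation}\label{eq:wick}
\avg{\bm\psi\bm\psi^\top\C_t\,\bm\psi\bm\psi^\top}=2\bSigma\C_t\bSigma+\bSigma\Tr(\bSigma\C_t).
\end{equation}
Finally, they extract the diagonal of the resulting matrix equation in the eigenbasis. This is the simplest route that we know of in the literature, and recent exact loss computations still pass through the covariance \citep{wen}.

Other works study when it is enough to follow the diagonal. \citet{varre} write a recursion for each eigendirection under general feature distributions, with a mixing term that still depends on all of $\C_t$. \citet{wu} work with diagonals in ReLU regression. \citet{velikanov} analyze a family of closures that depend only on the spectrum, and show that no such closure holds for all features. In control theory, it is known that uncorrelated multiplicative noise reduces mean square stability to a question about a matrix of squared norms \citep[see][]{bamieh}.

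We therefore claim neither the use of the diagonal nor the familiar fact that symmetry makes odd moments vanish. The simplification comes from applying that fact to one row of the minibatch update matrix, before any covariance has been formed.

\section{Problem Definition and Setup}\label{sec:setup}

We adopt the setting of \citet{bp}. The feature vector $\bm\psi\in\mathbb R^N$ has correlation matrix $\bSigma=\avg{\bm\psi\bm\psi^\top}=\sum_k\lambda_k\bu_k\bu_k^\top$, where the $\bu_k$ form an orthonormal basis and angle brackets denote expectation. Eigenvalues may vanish or coincide. The target is $y=\w^*\cdot\bm\psi$. Starting from $\w_0=\mathbf 0$, each step draws $m$ independent samples, independently of all earlier steps, and sets
\begin{equation}\label{eq:sgd}
\w_{t+1}=\w_t-\frac{\eta}{m}\sum_{\mu=1}^m\bm\psi^\mu\left(\w_t\cdot\bm\psi^\mu-y^\mu\right).
\end{equation}
The test loss is $L_t=(\w_t-\w^*)^\top\bSigma(\w_t-\w^*)$, and we seek its average $\avg{L_t}$ over the training samples. We take $N$ finite in the main text and treat $N=\infty$ in Appendix \ref{app:infinite}.

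Introduce the coordinates $\phi_k=\bu_k\cdot\bm\psi$, $v_k=\bu_k\cdot\w^*$ and $\Delta_{t,k}=\bu_k\cdot(\w_t-\w^*)$. Then $L_t=\sum_k\lambda_k\Delta_{t,k}^2$ and $\Delta_{0,k}=-v_k$, and the update \eqref{eq:sgd} reads
\begin{equation}\label{eq:step}
\Delta_{t+1,k}=\sum_j M_{kj}\,\Delta_{t,j}\ ,\qquad
M_{kj}=\delta_{kj}-\frac{\eta}{m}\sum_{\mu=1}^m\phi_k^\mu\phi_j^\mu .
\end{equation}
The update matrix $\M$ is built from the current batch alone, so it is independent of $\bm\Delta_t$.

Saying that $\bm\psi\sim\mathcal N(0,\bSigma)$ is the same as saying that the $\phi_k$ are independent with $\phi_k\sim\mathcal N(0,\lambda_k)$. In that case one integration by parts gives $\avg{\phi_k^4}=3\lambda_k^2$.

\section{Analytic Formulae from Orthogonality}

\subsection{Learnable Problems with Gaussian Features}\label{sec:gauss}

\begin{theorem}[\citealp{bp}, Theorem 1]\label{th:gauss}
Let $\bm\psi\sim\mathcal N(0,\bSigma)$ and $y=\w^*\cdot\bm\psi$. Write $\bm\lambda$, $\bm\lambda^2$ and $\bv^2$ for the vectors with entries $\lambda_k$, $\lambda_k^2$ and $v_k^2$. For every learning rate $\eta$, batch size $m\geq1$ and time $t\geq0$,
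\begin{equation}
\avg{L_t}=\bm\lambda^\top\A^t\bv^2\ ,\qquad
\A=\left(\I-\eta\diag(\bm\lambda)\right)^2+\frac{\eta^2}{m}\diag(\bm\lambda^2)+\frac{\eta^2}{m}\bm\lambda\bm\lambda^\top .
\end{equation}
\end{theorem}

\begin{proof}
Fix a row $k$ and two columns $i\neq j$. One of the columns, say $j$, differs from $k$. Flipping the signs of $\phi_j^1,\dots,\phi_j^m$ preserves the distribution of the batch, negates $M_{kj}$ and leaves $M_{ki}$ unchanged. Hence $\avg{M_{ki}M_{kj}}=0$. Since $\M$ is independent of $\bm\Delta_t$, the cross terms vanish when we square \eqref{eq:step} and average:
\begin{equation}\label{eq:pyth}
\avg{\Delta_{t+1,k}^2}=\sum_j\avg{M_{kj}^2}\avg{\Delta_{t,j}^2}.
\end{equation}

The product $\phi_k\phi_j$ has mean $0$ and variance $\lambda_k\lambda_j$ if $j\neq k$, and mean $\lambda_k$ and variance $2\lambda_k^2$ if $j=k$. Averaging $m$ independent copies divides the variance by $m$. Adding the squared mean of $M_{kj}$ to its variance therefore gives
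\begin{equation}\label{eq:entry}
\avg{M_{kj}^2}=(1-\eta\lambda_k)^2\delta_{kj}+\frac{\eta^2}{m}(1+\delta_{kj})\lambda_k\lambda_j=A_{kj}.
\end{equation}
So the vector with entries $\langle\Delta_{t,k}^2\rangle$ starts at $\bv^2$ and is multiplied by $\A$ at each step. Its inner product with $\bm\lambda$ is $\avg{L_t}$.
\end{proof}

We make four remarks on this argument.
\begin{itemize}
\item The matrix $\A$ is the entrywise mean square of the update matrix. Mode $j$ feeds error into mode $k$ because their empirical correlation in a batch has variance $\lambda_k\lambda_j/m$, although its mean is zero. This is the source of the rank one term.
\item The matrix $\C_t$, the Isserlis formula and the identity \eqref{eq:wick} are neither used nor rederived. We never compute a correlation between different rows of $\M$ or between different coordinates of the error. The batch size enters only through the variance of a sample mean.
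\item Apart from independence and symmetry, the only Gaussian input is $\avg{z^4}=3$ for a standard normal $z$. The theorem itself contains this fact, since for $N=m=t=1$ and $\lambda_1=v_1=1$ it states that $\avg{(1-\eta z^2)^2}=1-2\eta+3\eta^2$.
\item The proof handles one step at a time. For deterministic schedules $\eta_t$ and $m_t$, it gives the same formula with $\A_{t-1}\cdots\A_0$ in place of $\A^t$. For another starting point, replace $v_k$ by $\bu_k\cdot(\w^*-\w_0)$.
\end{itemize}

\subsection{Arbitrary Feature Distributions: The Reach of the Argument}\label{sec:general}

For general features the cross terms survive. Part (a) below is the general solution of \citet[Theorem 2 and Appendix F]{bp}, obtained by the standard Kronecker product argument. Part (b) says exactly when it reduces to a recursion for the $N$ squared errors. Neither part is needed for Theorem \ref{th:gauss}. We write $\bc_t$ for the vector with entries $c_{t,k}=\langle\Delta_{t,k}^2\rangle$.

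\begin{theorem}\label{th:general}
Let the features have finite fourth moments $\kappa_{klij}=\avg{\phi_k\phi_l\phi_i\phi_j}$, and let $y=\w^*\cdot\bm\psi$.
\begin{enumerate}
\item[(a)] The expected loss is $\avg{L_t}=\sum_k\lambda_k\left[\T^t(\bv\otimes\bv)\right]_{kk}$, where $\T$ is the $N^2\times N^2$ matrix
\begin{equation}\label{eq:T}
T_{kl,ij}=(1-\eta\lambda_k)(1-\eta\lambda_l)\delta_{ki}\delta_{lj}+\frac{\eta^2}{m}\left(\kappa_{klij}-\lambda_k\lambda_l\delta_{ki}\delta_{lj}\right).
\end{equation}
\item[(b)] Let $\eta\neq0$. There is an $N\times N$ matrix $\B$ with $\bc_t=\B^t\bv^2$ for all $t$ and all $\w^*$ if and only if
\begin{equation}\label{eq:cond}
\kappa_{kkij}=0\qquad\text{for all $k$ and all $i\neq j$.}
\end{equation}
In that case $B_{kj}=(1-\eta\lambda_k)^2\delta_{kj}+\frac{\eta^2}{m}\Var(\phi_k\phi_j)$ and $\avg{L_t}=\bm\lambda^\top\B^t\bv^2$.
\end{enumerate}
\end{theorem}

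\begin{proof}
The entries of $\M$ are square integrable and independent of $\bm\Delta_t$, so by induction each $\bm\Delta_t$ is square integrable. The two terms of \eqref{eq:T} are the product of the means of $M_{ki}$ and $M_{lj}$, and their covariance. Thus $T_{kl,ij}=\avg{M_{ki}M_{lj}}$, and \eqref{eq:step} gives
\begin{equation}\label{eq:kron}
\avg{\Delta_{t+1,k}\Delta_{t+1,l}}=\sum_{i,j}T_{kl,ij}\avg{\Delta_{t,i}\Delta_{t,j}}.
\end{equation}
Iterating proves (a).

For $i\neq j$ we have $T_{kk,ij}=\frac{\eta^2}{m}\kappa_{kkij}$. If \eqref{eq:cond} holds, the case $l=k$ of \eqref{eq:kron} is therefore $\bc_{t+1}=\B\bc_t$ with $B_{kj}=T_{kk,jj}$, which is the stated matrix. Conversely, $c_{1,k}=\sum_{i,j}T_{kk,ij}v_iv_j$ is a quadratic form in $\bv$ with symmetric coefficients. If it equals $\sum_jB_{kj}v_j^2$ for every $\bv$, then comparing coefficients gives \eqref{eq:cond} and $B_{kj}=T_{kk,jj}$.
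\end{proof}

Condition \eqref{eq:cond} says that the entries in each row of $\M$ are orthogonal. It holds whenever the distribution of $\bm\phi$ is invariant under flipping any one coordinate, even if the coordinates are dependent. It also holds for independent centered coordinates, because one of $\phi_i,\phi_j$ occurs exactly once in $\phi_k^2\phi_i\phi_j$. In the latter case $\B$ is obtained from $\A$ by adding $\frac{\eta^2}{m}\left(\avg{\phi_k^4}-3\lambda_k^2\right)$ to the $k$th diagonal entry.

\subsection{Noise Corrupted Problems}\label{sec:noise}

We now return to Gaussian features and add noise of variance $\sigma^2$ to the labels, so that the test loss becomes $L_t=\sigma^2+\sum_k\lambda_k\Delta_{t,k}^2$.

\begin{theorem}\label{th:noise}
Let $\bm\psi\sim\mathcal N(0,\bSigma)$ and $y=\w^*\cdot\bm\psi+\epsilon$, where $\epsilon$ is independent of $\bm\psi$ with mean zero and variance $\sigma^2$. Then
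\begin{equation}\label{eq:noise}
\avg{L_t}=\sigma^2+\bm\lambda^\top\A^t\bv^2+\frac{\eta^2\sigma^2}{m}\sum_{s=0}^{t-1}\bm\lambda^\top\A^s\bm\lambda .
\end{equation}
\end{theorem}

\begin{proof}
The expression for $\Delta_{t+1,k}$ in \eqref{eq:step} gains the term $\frac{\eta}{m}\sum_\mu\phi_k^\mu\epsilon^\mu$. This term has mean zero given $\bm\Delta_t$ and the features of the batch, so it is orthogonal to the others. Its mean square is $\eta^2\sigma^2\lambda_k/m$. Hence $\bc_{t+1}=\A\bc_t+\frac{\eta^2\sigma^2}{m}\bm\lambda$, and iterating gives \eqref{eq:noise}.
\end{proof}

When $\I-\A$ is invertible, summing the geometric series gives the formula of \citet[Theorem 4]{bp}. They state it for residuals that are merely uncorrelated with the features, but some stronger hypothesis is needed. Take $N=1$, $\lambda_1=1$, $w^*=0$ and $\epsilon=\psi^2-1$, which is centered and uncorrelated with $\psi$ and has $\sigma^2=2$. Then $\avg{L_1}-\sigma^2=\frac{\eta^2}{m}\avg{\psi^2(\psi^2-1)^2}=10\eta^2/m$, whereas \eqref{eq:noise} would give $2\eta^2/m$. Theorem \ref{th:gauss} is unaffected.

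\section{Conclusion}

The Gaussian learning curve follows from two facts about the update matrix: the entries in each row are orthogonal, and their mean squares form $\A$. The first fact is a symmetry shared by many distributions, and it is equivalent to the closure of the recursion for the squared errors. The second is a scalar variance computation. The proof gives no information about correlations between different modes. These matter when the test covariance is not diagonal in the training eigenbasis, and there one has to return to \eqref{eq:kron}.

\begin{thebibliography}{99}

\bibitem[Bamieh(2012)]{bamieh}
B.~Bamieh. Structured stochastic uncertainty. In \emph{Allerton Conference on Communication, Control, and Computing}, 2012.

\bibitem[Bordelon \& Pehlevan(2022)]{bp}
B.~Bordelon and C.~Pehlevan. Learning curves for stochastic gradient descent on structured features. In \emph{ICLR}, 2022. arXiv:2106.02713.

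\bibitem[Feuer(1985)]{feuer}
A.~Feuer. Performance analysis of the block least mean square algorithm. \emph{IEEE Trans. Circuits Syst.}, 32, 1985.

\bibitem[Feuer \& Weinstein(1985)]{fw}
A.~Feuer and E.~Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 33:222--230, 1985.

\bibitem[Horowitz \& Senne(1981)]{hs}
L.~Horowitz and K.~Senne. Performance advantage of complex LMS for controlling narrow-band adaptive arrays. \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 29, 1981.

\bibitem[Isserlis(1918)]{isserlis}
L.~Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika}, 12:134--139, 1918.

\bibitem[Meterez et~al.(2025)]{meterez}
A.~Meterez, D.~Morwani, C.-A.~Oncescu, J.~Wu, C.~Pehlevan and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

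\bibitem[Rupp(2016)]{rupp}
M.~Rupp. Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes. \emph{EURASIP J. Adv. Signal Process.}, 2016:18, 2016.

\bibitem[Sayed(2008)]{sayed}
A.~H.~Sayed. \emph{Adaptive Filters}. Wiley, 2008.

\bibitem[Varre et~al.(2021)]{varre}
A.~Varre, L.~Pillaud-Vivien and N.~Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183, 2021.

\bibitem[Velikanov et~al.(2023)]{velikanov}
M.~Velikanov, D.~Kuznedelev and D.~Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. In \emph{ICLR}, 2023. arXiv:2206.11124.

\bibitem[Wen et~al.(2026)]{wen}
G.~G.~Wen, A.~Bietti, N.~Ghosh, T.~Misiakiewicz and D.~Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

\bibitem[Werfel et~al.(2005)]{werfel}
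J.~Werfel, X.~Xie and H.~S.~Seung. Learning curves for stochastic gradient descent in linear feedforward networks. \emph{Neural Computation}, 17, 2005.

\bibitem[Wu et~al.(2023)]{wu}
J.~Wu, D.~Zou, Z.~Chen, V.~Braverman, Q.~Gu and S.~Kakade. Finite-sample analysis of learning high-dimensional single ReLU neuron. In \emph{ICML}, 2023.

\end{thebibliography}

\appendix

\section{Infinitely Many Features}\label{app:infinite}

\citet{bp} allow $N=\infty$. The proof of Theorem \ref{th:gauss} is the same in that case, once we know that the orthogonal series in \eqref{eq:step} converges. We check this assuming
\begin{equation}
|\bm\lambda|^2=\sum_k\lambda_k^2<\infty\ ,\qquad L_0=\sum_k\lambda_kv_k^2<\infty .
\end{equation}
A sample is now a sequence of independent $\phi_k\sim\mathcal N(0,\lambda_k)$, and the update \eqref{eq:sgd} means
\begin{equation}\label{eq:inf}
\Delta_{t+1,k}=\Delta_{t,k}-\frac{\eta}{m}\sum_{\mu=1}^m\phi_k^\mu r^\mu\ ,\qquad r^\mu=\sum_j\phi_j^\mu\Delta_{t,j}.
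\end{equation}
This covers every centered Gaussian vector in a separable Hilbert space and every $\w^*$ in that space, since then $\sum_k\lambda_k<\infty$ and $r^\mu$ is the usual inner product. It also covers the power laws $\lambda_k=k^{-b}$, $\lambda_kv_k^2=k^{-a}$ for all $b>1/2$ and $a>1$.

Suppose that $\bm\Delta_t$ is a function of the earlier batches, that $\bc_t$ has finite entries, and that $\bm\lambda^\top\bc_t<\infty$. This holds at $t=0$. The terms of $r^\mu$ are orthogonal with summable mean squares $\lambda_jc_{t,j}$, so that series converges in mean square. Hence \eqref{eq:inf} is well defined, and the partial sums of $\sum_jM_{kj}\Delta_{t,j}$ converge to $\Delta_{t+1,k}$ in probability.

By the proof of Theorem \ref{th:gauss}, the terms $M_{kj}\Delta_{t,j}$ are orthogonal with mean squares $A_{kj}c_{t,j}$. These sum to
\begin{equation}
(\A\bc_t)_k=d_kc_{t,k}+\frac{\eta^2}{m}\lambda_k\,\bm\lambda^\top\bc_t<\infty\ ,\qquad d_k=(1-\eta\lambda_k)^2+\frac{\eta^2}{m}\lambda_k^2 .
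\end{equation}
The partial sums therefore converge in mean square as well, and $\bc_{t+1}=\A\bc_t$. Finally, the $d_k$ are bounded, so
\begin{equation}
\bm\lambda^\top\bc_{t+1}\leq\Big(\sup_kd_k+\frac{\eta^2}{m}|\bm\lambda|^2\Big)\bm\lambda^\top\bc_t<\infty ,
\end{equation}
which completes the induction. By monotone convergence, $\avg{L_t}=\bm\lambda^\top\bc_t=\bm\lambda^\top\A^t\bv^2$ for every $t$. \qed

\end{document}
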